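# A one-martingale proof of Wu's oscillation bound for empirical distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Wu's almost sure bound for the oscillation modulus of the empirical process of a stationary causal sequence. The sequence is assumed to have a uniformly bounded one-step conditional density and summable $\mathcal L^2$ dependence coefficients for its conditional densities. The centered number of observations in an interval is treated as a single martingale, whose quadratic variation is controlled by the ergodic theorem. For widths $b_n\to0$ with $\log n=O(nb_n)$, this gives the rate $\sqrt{b_n\log n}$, with no extra term for dependence and no moment condition.

## 1. Introduction

Consider the stationary causal process

$$X_k=g(\xi_k),\qquad \xi_k=(\ldots,\varepsilon_{k-1},\varepsilon_k),\qquad k\in\mathbb Z,\tag{1.1}$$

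where $g$ is measurable and the $\varepsilon_i$ are independent and identically distributed (iid). Write $F$ for the distribution function of $X_0$ and $F_n$ for the empirical distribution function of $X_1,\ldots,X_n$. The oscillation modulus of $G_n=\sqrt n(F_n-F)$ is

$$\Delta_n(b)=\sup_{|x-y|\le b}|G_n(x)-G_n(y)|.\tag{1.2}$$

Under a bound on the conditional density and a short-range dependence condition, (2.1) and (2.4) below, Wu [9, Theorem 2.1] obtained

$$\Delta_n(b_n)=O_{\rm a.s.}\big(\sqrt{b_n\log n}\big)+o_{\rm a.s.}\big(b_n(\log n)^{1/2}\log\log n\big)\tag{1.3}$$

for $b_n\to0$ with $\log n=O(nb_n)$.

His proof divides $G_n$ into a martingale and a differentiable remainder, and each part needs its own argument. The martingale is handled by truncation and Freedman's inequality [3]. The remainder requires a Kolmogorov-type interpolation inequality, Doob's maximal inequality for sums of conditional densities and of their derivatives, and dyadic blocking. The work on the remainder can now be replaced by Cuny's law of the iterated logarithm in Hilbert space [2], but that is a considerably deeper result.

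We show that the division is unnecessary. One exponential inequality, applied to the whole increment of $G_n$, proves (1.3) without its second term. Apart from elementary inequalities, the argument relies only on textbook facts: reverse martingale convergence, the zero-one law, the Borel–Cantelli lemma, Birkhoff's ergodic theorem and Plancherel's identity.

The ingredients have precedents. The exponential supermartingale is that of Bercu and Touati [1, Lemma B.1]. Giraudo [4] combined their inequality with the maximal ergodic theorem to study the law of the iterated logarithm. The use of $e^x-1-x$ in Markov's inequality, which permits an infinite union bound, is taken from Hsu, Kakade and Zhang [6]. Summability of martingale projections goes back to Hannan [5], and the coupling identity and weighted Cauchy–Schwarz step below also occur in [9]. Our contribution is Lemma 3.2, which bounds the quadratic variation for every interval by the centered count itself and one ergodic sum, together with the proof that results from it.

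Section 2 states the theorem and deduces (1.3). Section 3 gives the proof, including the borrowed ingredients. Section 4 compares the arguments and notes what is left open.

## 2. Main results

We write $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ and denote the length of an interval $I$ by $|I|$. Let $\varepsilon_0'$ be a copy of $\varepsilon_0$ independent of all the $\varepsilon_i$, and put $\xi_0^*=(\xi_{-1},\varepsilon_0')$. As in [9], suppose that for each $k\ge1$ the conditional law of $X_k$ given $\xi_0$ has a density $f_k(\cdot|\xi_0)$, with characteristic function $\varphi_k(\cdot|\xi_0)$. Define

$$R_k=\int_{\mathbb R}[f_k(x|\xi_0)-f_k(x|\xi_0^*)]^2\,dx,\qquad \delta_k=(\mathbb ER_k)^{1/2},\qquad k\ge1,$$

and set $\delta_0=1$. For $k\ge1$, $\delta_k$ is a predictive dependence measure in the spirit of [8]. It records how much the forecast density of $X_k$ changes when $\varepsilon_0$ is resampled.

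**Theorem 2.1.** *Suppose that, for some constant $c_0$,*

$$\sup_x f_1(x|\xi_0)\le c_0\quad\text{almost surely},\tag{2.1}$$

*and that*

$$\Lambda:=\sum_{k=0}^\infty\delta_k<\infty.\tag{2.2}$$

*Then there is a constant $C$, depending only on $c_0$ and $\Lambda$, such that almost surely, for all sufficiently large $n$,*

$$\Delta_n(b)\le C\Big(\sqrt{b\log n}+\frac{\log n}{\sqrt n}\Big)\qquad\text{for all }0<b\le1/2.\tag{2.3}$$

The following consequence contains Theorem 2.1 of [9].

**Corollary 2.2.** *Let $b_n\to0$ and $\log n=O(nb_n)$. Suppose that (2.1) holds and that*

$$\sum_{k=1}^\infty\Big[\int_{\mathbb R}(1+\theta^2)\|\varphi_k(\theta|\xi_0)-\varphi_k(\theta|\xi_0^*)\|^2\,d\theta\Big]^{1/2}<\infty.\tag{2.4}$$

*Then $\Delta_n(b_n)=O_{\rm a.s.}(\sqrt{b_n\log n})$. In particular, (1.3) holds.*

Indeed, Plancherel's identity gives

$$2\pi\delta_k^2=\int_{\mathbb R}\|\varphi_k(\theta|\xi_0)-\varphi_k(\theta|\xi_0^*)\|^2\,d\theta,\qquad k\ge1,$$

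so (2.4) implies (2.2). The condition on $b_n$ gives $\log n/\sqrt n=O(\sqrt{b_n\log n})$, and the corollary follows from (2.3).

Condition (2.2) is thus (2.4) without the weight $1+\theta^2$, and it is strictly weaker. Take $X_k=\varepsilon_k+\varepsilon_{k-1}$ with $\varepsilon_k$ uniform on $[0,1]$. Then (2.1) holds with $c_0=1$, while $\delta_1^2\le2$ and $\delta_k=0$ for $k\ge2$. However, the first integrand in (2.4) equals $2(1+\theta^2)s(1-s)$, where $s=4\theta^{-2}\sin^2(\theta/2)$, and its integral diverges.

## 3. Proofs

Let $\mathbb E_j=\mathbb E(\cdot|\xi_j)$ and $\mathcal P_j=\mathbb E_j-\mathbb E_{j-1}$. For a bounded random variable $S$, put

$$Q_j(S)=(\mathcal P_jS)^2+\mathbb E_{j-1}[(\mathcal P_jS)^2],\qquad V(S)=\sum_{j\in\mathbb Z}Q_j(S).$$

Thus $V(S)$ is the quadratic variation of the martingale $(\mathbb E_jS)_j$ plus its predictable quadratic variation. The first lemma combines the devices of [1] and [6].

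**Lemma 3.1.** *Let $S$ be bounded and $\xi_n$-measurable, with $\mathbb ES=0$. Then for all $\lambda,t>0$,*

$$\mathbb P\Big(|S|>\frac\lambda2V(S)+\frac t\lambda\Big)\le\frac{2\lambda^2\|S\|^2}{e^t-1-t}.\tag{3.1}$$

*Proof.* For every real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. For $x\ge0$ this follows from $x-x^2/2\le\log(1+x)$, and for $x\le0$ from $e^x\le1+x+x^2/2$. Take $x=\lambda\mathcal P_jS$, apply $\mathbb E_{j-1}$ and use $1+u\le e^u$ to get

$$\mathbb E_{j-1}\exp\big(\lambda\mathcal P_jS-\lambda^2Q_j(S)/2\big)\le1.$$

By successive conditioning, $U_m=\sum_{j=m}^n[\lambda\mathcal P_jS-\lambda^2Q_j(S)/2]$ satisfies $\mathbb Ee^{U_m}\le1$.

Reverse martingale convergence and the zero-one law give $S=\sum_{j\le n}\mathcal P_jS$, almost surely and in $\mathcal L^2$. Hence $\mathbb EV(S)=2\|S\|^2$, and $U_m\to U:=\lambda S-\lambda^2V(S)/2$ almost surely as $m\to-\infty$. By Fatou's lemma $\mathbb Ee^U\le1$. The function $e^u-1-u$ is nonnegative on $\mathbb R$ and increasing for $u\ge0$, so

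$$(e^t-1-t)\,\mathbb P(U>t)\le\mathbb E(e^U-1-U)\le-\mathbb EU=\lambda^2\|S\|^2.$$

Adding the same bound for $-S$ proves (3.1). □

For a bounded interval $I$, let

$$\mu(I)=\mathbb P(X_0\in I),\qquad S_n(I)=\sum_{i=1}^n[\mathbf 1_{X_i\in I}-\mu(I)].$$

Then $S_n((x,y])=\sqrt n\,[G_n(y)-G_n(x)]$, and (2.1) implies $\mu(I)\le c_0|I|$.

**Lemma 3.2.** *Under (2.1) and (2.2) there is a nonnegative stationary ergodic sequence $(Z_i)$, with $\mathbb EZ_0<K:=2c_0+2\Lambda$, such that for every $n$ and every bounded interval $I$,*

$$V(S_n(I))\le\Lambda\Big[S_n(I)+|I|\sum_{i=1}^nZ_i\Big]\quad\text{almost surely}.\tag{3.2}$$

*Proof.* Write $Y_i=\mathbf 1_{X_i\in I}$. Since $\mathcal P_jY_i=0$ for $j>i$, the Cauchy–Schwarz inequality gives, for $j\le n$,

$$(\mathcal P_jS_n(I))^2\le\Lambda\sum_{i=\max(1,j)}^n\frac{(\mathcal P_jY_i)^2}{\delta_{i-j}}.$$

Here and below, terms with $\delta_k=0$ are omitted; the corresponding projections vanish by (3.5). Add to this inequality its conditional expectation given $\xi_{j-1}$, and sum over $j$:

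$$V(S_n(I))\le\Lambda\sum_{i=1}^n\sum_{k=0}^\infty\frac{Q_{i-k}(Y_i)}{\delta_k}.\tag{3.3}$$

For $k=0$, put $p_i=\mathbb E_{i-1}Y_i$. Both $p_i$ and $\mu(I)$ are at most $c_0|I|$, so

$$Q_i(Y_i)=(Y_i-p_i)^2+p_i(1-p_i)\le Y_i+p_i\le Y_i-\mu(I)+2c_0|I|.\tag{3.4}$$

For $k\ge1$, use the fact that $\mathbb E_{-1}h(\xi_0)=\mathbb E_0h(\xi_0^*)$ for bounded measurable $h$. With the Jensen and Cauchy–Schwarz inequalities, it gives

$$(\mathcal P_0Y_k)^2=\Big(\mathbb E_0\int_I[f_k(x|\xi_0)-f_k(x|\xi_0^*)]\,dx\Big)^2\le|I|\,\mathbb E_0R_k.\tag{3.5}$$

Define $w_k(\xi_0)=\mathbb E_0R_k+\mathbb E_{-1}R_k$, which has mean $2\delta_k^2$. By (3.5) and stationarity, $Q_{i-k}(Y_i)\le|I|\,w_k(\xi_{i-k})$. Inserting this bound and (3.4) in (3.3) gives (3.2) with

$$Z_i=2c_0+\sum_{k=1}^\infty\frac{w_k(\xi_{i-k})}{\delta_k}.$$

This is a fixed function of $\xi_i$ that does not involve $I$. So $(Z_i)$ is stationary and ergodic, and $\mathbb EZ_0=2c_0+2(\Lambda-1)<K$. □

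*Proof of Theorem 2.1.* For $n\ge4$, let $\mathcal I_n$ be the countable family of intervals $(k/n,l/n]$, where $k,l\in\mathbb Z$ and $0\le l-k\le n$. Each real number belongs to at most $n^2$ of them, so

$$\sum_{I\in\mathcal I_n}\|S_n(I)\|^2\le n^2\sum_{I\in\mathcal I_n}\mu(I)\le n^4.$$

Apply Lemma 3.1 to each $S_n(I)$, $I\in\mathcal I_n$, with

$$t=6\log n,\qquad \lambda=\Big(\Lambda+\sqrt{n|I|/\log n}\Big)^{-1}\le1.$$

The exceptional probabilities add up to at most $2n^4/(n^6-1-6\log n)$, which is summable in $n$. By the ergodic theorem, almost surely $\sum_{i=1}^nZ_i\le Kn$ for all large $n$. The Borel–Cantelli lemma and Lemma 3.2 therefore show that almost surely, for all large $n$ and all $I\in\mathcal I_n$,

$$|S_n(I)|\le\frac{\lambda\Lambda}2\big(|S_n(I)|+Kn|I|\big)+\frac{6\log n}\lambda.$$

Since $\lambda\Lambda\le1$, the term $|S_n(I)|$ on the right can be absorbed on the left. Using also $\lambda n|I|\le\sqrt{n|I|\log n}$, we obtain

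$$|S_n(I)|\le C_1\big(\sqrt{n|I|\log n}+\log n\big),\qquad C_1=\Lambda(K+12).\tag{3.6}$$

Now let $I=(x,y]$ be any interval with $|I|\le b\le1/2$. Rounding its endpoints gives $I^-\subset I\subset I^+$ with $I^\pm\in\mathcal I_n$, where $I^-$ may be empty and both lengths are within $2/n$ of $|I|$. Counts increase with the interval and $\mu$ has density at most $c_0$, so

$$S_n(I^-)-2c_0\le S_n(I)\le S_n(I^+)+2c_0.$$

By (3.6),

$$\sqrt n\,\Delta_n(b)\le C_1\big(\sqrt{(nb+2)\log n}+\log n\big)+2c_0.$$

This proves (2.3) with $C=3C_1+2c_0$. □

## 4. Conclusion and open problems

Dependence enters the proof only through the integrable variables $Z_i$. Their law of large numbers takes the place of the separate analysis of the differentiable remainder in [9]. This is why no derivative of a density, interpolation inequality or dyadic blocking appears.

The factor $\|S\|^2$ in (3.1) makes truncation unnecessary, which also matters for the scope of the result. The truncation in [9, Lemma 3.3] assumes $\mathbb E|X_0|^\alpha<\infty$ for some $\alpha>0$, whereas Theorem 2.1 of that paper is stated without this assumption. An iid sequence with density proportional to $(e+x^2)^{-1/2}[\log(e+x^2)]^{-2}$ satisfies the stated hypotheses and has no such moment. The proof above covers the theorem as stated.

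The second term in (1.3) can also be removed by means of [2, Corollary 2.12]. Applied in $L^2(\mathbb R)$ to the centered densities $f_1(\cdot|\xi_{i-1})$, that result and the Cauchy–Schwarz inequality bound the oscillation of Wu's remainder by $O_{\rm a.s.}(\sqrt{b_n\log\log n})$. This route depends on an infinite-dimensional law of the iterated logarithm, and it still requires a separate treatment of the martingale part and its tails.

For polynomially small widths, the rate in Corollary 2.2 cannot be improved in general. If the $X_i$ are iid uniform on $[0,1]$ and $b_n=n^{-\eta}$ with $0<\eta<1$, Stute's theorem [7] gives $\Delta_n(b_n)/\sqrt{b_n\log n}\to\sqrt{2\eta}$ almost surely. Our argument does not identify a sharp constant, so it leaves open the question in [9] of an exact almost sure limit under dependence. Nor does it decide whether, under (2.1) and (2.2), the factor $\log n$ can be replaced by $\log(1/b_n)+\log\log n$ when $b_n$ decreases slowly.
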